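# Likelihood Ratio Limits and Finite Size Corrections for Heavy-Tailed Spikes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the detection of a rank-one spike in a Gaussian Wigner matrix when the entries of the spike are i.i.d. and only their variance is assumed finite. For bounded priors below the reconstruction threshold, the log-likelihood ratio has a Gaussian limit and the Kullback–Leibler divergence has a finite limit, and neither depends on the prior. We find exactly where each form of universality ends. The Gaussian limit holds if and only if $\Pr(|X|>t)=o(t^{-4}\log t)$. For tails asymptotic to a multiple of $t^{-4}\log t$, the likelihood ratio converges instead to a log-normal variable times a constant $p<1$, which is an explicit non-crossing probability for a Poisson process. This gives a new formula for the optimal testing error. The divergence has its usual limit if and only if $\mathbb E[X^4;\,t<|X|\le t^2]\to0$, and for regular tails in between we compute the additional term. The proofs combine a fractional-moment form of Guerra's interpolation with a scan over Lanczos coefficients.

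## 1 Introduction

Below the reconstruction threshold, the spike in a deformed Wigner matrix cannot be estimated, but its presence can be tested better than by chance. El Alaoui, Krzakala and Jordan [9, 10] computed the optimal error for every bounded i.i.d. prior. The answer is the same for all of them, and is given by the theorem of Aizenman, Lebowitz and Ruelle [1] on the Sherrington–Kirkpatrick model. The prior decides only where the threshold lies.

The threshold makes sense for every prior with finite variance [16]. Is the optimal error still independent of the prior in this generality? To our knowledge, existing results all require light tails. The conditioned second moment method treats sub-Gaussian or finitely supported priors [3, 4, 17] and need not reach the threshold. The recent theorem of Choo, Han and Lee [7] allows non-Gaussian noise, but assumes a symmetric prior with all moments finite and a bounded conditioned second moment.

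We show that the answer is no, and determine what happens instead. Transitions near the fourth moment are familiar for the top eigenvalue when the *noise* has heavy tails [2, 15]. Here the noise is Gaussian, and the transition is caused by a few large coordinates of the spike.

### 1.1 Setup and summary of the results

Let $P$ be a fixed law on $\mathbb R$ with mean zero and variance one. Let $X\sim P$ and $\bar F(t)=\Pr(|X|>t)$. As in [9], we observe
$$Y_{ij}=\sqrt{\lambda/N}\,x_i^*x_j^*+W_{ij},\qquad 1\le i<j\le N,$$
where $x^*\sim P^{\otimes N}$ and the $W_{ij}$ are independent standard Gaussians. The law of $Y$ is $\mathbb P_\lambda$, and the likelihood ratio is
$$L=\frac{d\mathbb P_\lambda}{d\mathbb P_0}=\int L_x\,dP^{\otimes N}(x),\qquad L_x=\exp\sum_{i<j}\Big(\sqrt{\tfrac\lambda N}\,Y_{ij}x_ix_j-\tfrac{\lambda}{2N}x_i^2x_j^2\Big).$$
We write $L_E$ for this integral restricted to a Borel set $E$. The symbols $\Pr$ and $\mathbb E$ refer to the planted model, and $\mathbb E_0$ to the null. Direct integration gives
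$$k(x,x'):=\mathbb E_0[L_xL_{x'}]=\exp\Big(\frac{\lambda}{2N}\Big(\langle x,x'\rangle^2-\sum_i x_i^2x_i'^2\Big)\Big).\tag{1}$$

Our main theorem sorts realizations of the spike by an explicit functional, comparable to the weak-$\ell_4$ norm. Spikes on one side of a critical value are detected with vanishing error. Those on the other side produce data indistinguishable from the Rademacher model. Both the limit law of $L$ and the finite size correction are derived from this dichotomy.

### 1.2 Background

**The reconstruction threshold.** For a law $Q$, let $\psi_Q(s)$ be the KL divergence between the laws of $\sqrt s X+z$ and $z$, where $X\sim Q$ and $z\sim\mathcal N(0,1)$. Put $\psi=\psi_P$. The replica-symmetric formula $\sup_s\{\psi(s)-s^2/(4\lambda)\}$ vanishes exactly when $\lambda\le\lambda_c$, where
$$\lambda_c=\inf_{s>0}\frac{s^2}{4\psi(s)}.$$

**Lemma 1.** *We have $\lambda_c\le1$. Moreover, $\lambda_c>0$ if and only if $\bar F(t)=O(t^{-4}\log t)$.*

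The proof is in the Appendix. **From now on we assume $0<\lambda<\lambda_c$.** In particular $\lambda<1$ and $\mathbb E|X|^3<\infty$. We set
$$\mu=\tfrac14\big(-\log(1-\lambda)-\lambda\big),\qquad c_\lambda=\frac{\lambda^2}{4(1-\lambda)},\qquad M_0=(N\log N)^{1/4}.$$

**The Rademacher model.** Let $Z=2^{-N}\sum_{\sigma\in\{\pm1\}^N}L_\sigma$. By [1], $\log Z\rightsquigarrow\mathcal N(-\mu,2\mu)$ under $\mathbb P_0$ for every $\lambda<1$. By (1), the central limit theorem and Hoeffding's inequality, $\mathbb E_0Z^2\to e^{2\mu}$.

## 2 Main results

### 2.1 The limit of the likelihood ratio

For a vector $a$ of any length and for $x\in\mathbb R^N$, define
$$I(a)=\frac{\lambda}{2N}\sum_{i<j}a_i^2a_j^2+\frac{c_\lambda}{N}\|a\|_2^4=\frac{\lambda}{4N}\Big(\frac{\|a\|_2^4}{1-\lambda}-\|a\|_4^4\Big),\qquad V(x)=\max_{S\ne\emptyset}\frac{I(x_S)}{|S|\log N}.$$
Here $I(x_S)$ is the evidence carried by the coordinates in $S$, and $|S|\log N$ is the cost of locating them. For each size of $S$, the maximum is attained on the largest coordinates in modulus. Let $p_N=\Pr(V(x^*)\le1)$.

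**Theorem 2.** *For every $\eta\in(0,1)$,*
$$\mathbb E_0\min\{1,|L-p_NZ|\}\le2\Pr\big(|V(x^*)-1|\le\eta\big)+o(1).\tag{2}$$
*Suppose that, along a subsequence, $p_N\to p$ and $\lim_{\eta\to0}\limsup_N\Pr(|V(x^*)-1|\le\eta)=0$. Then, along it,*
$$L\rightsquigarrow p\,e^{\mathcal N(-\mu,2\mu)}\ \text{ under }\mathbb P_0,\qquad \log L\rightsquigarrow p\,\mathcal N(\mu+\log p,2\mu)+(1-p)\,\delta_{+\infty}\ \text{ under }\mathbb P_\lambda,\tag{3}$$
*where the second limit is a mixture of laws.*

The hypothesis for (3) excludes little. Since $V(x)/\lambda$ increases with $\lambda$, each spike has its own threshold $\lambda_*(x)=\sup\{\lambda<1:V(x)\le1\}$, and $|V-1|\le\eta$ forces $|\lambda_*-\lambda|=O(\eta)$. So for any prior, along any subsequence on which $\lambda_*(x^*)$ converges in law, (3) holds for all but countably many $\lambda<\lambda_c$.

The next theorem evaluates $p$. Consider the condition
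$$\bar F(t)=o(t^{-4}\log t).\tag{T}$$

**Theorem 3.** *(i) The following are equivalent:*

- *condition (T);*
- *$\log L\rightsquigarrow\mathcal N(-\mu,2\mu)$ under $\mathbb P_0$;*
- *$\log L\rightsquigarrow\mathcal N(\mu,2\mu)$ under $\mathbb P_\lambda$;*
- *$\log L$ is tight under $\mathbb P_\lambda$.*

*(ii) Suppose $\bar F(t)\sim4\kappa\,t^{-4}\log t$ with $\kappa>0$. Let $\Gamma_1<\Gamma_2<\cdots$ be a unit-rate Poisson process on $(0,\infty)$. Then $\lambda_c\le1/(1+\kappa)$, and (3) holds along the full sequence with*
$$p=\Pr\Big(\frac1{1-\lambda}\Big(\sum_{i\le k}\Gamma_i^{-1/2}\Big)^2-\sum_{i\le k}\Gamma_i^{-1}<\frac{4k}{\kappa\lambda}\ \text{ for all }k\ge1\Big)\in(0,1).$$

**Weak detection.** The optimal test rejects the null when $L>1$, so its errors can be read from (3).

**Corollary 4.** *Whenever (3) holds with $p>0$, the Type-I and Type-II errors of the optimal test converge respectively to*
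$$\frac12\,\mathsf{erfc}\Big(\frac{\mu-\log p}{2\sqrt\mu}\Big)\qquad\text{and}\qquad\frac p2\,\mathsf{erfc}\Big(\frac{\mu+\log p}{2\sqrt\mu}\Big).$$
*Their sum is the limit of $1-D_{\mathsf{TV}}(\mathbb P_\lambda,\mathbb P_0)$.*

For $p=1$ the sum is the value $\mathsf{erfc}(\sqrt\mu/2)$ of [9, 10]. For $0<p<1$, the null is contiguous to the alternative but not conversely. Non-Gaussian limits of likelihood ratios are known on the detection boundary of sparse mixtures [13]. In Theorem 3(ii) the anomalous limit occupies the whole interval $(0,\lambda_c)$.

### 2.2 Finite size corrections

For bounded priors, $D_{\mathsf{KL}}(\mathbb P_\lambda,\mathbb P_0)\to\mu$ [9]. This formula fails earlier than the Gaussian limit does. Let
$$\Delta_N=\mathbb E\big[X^4;\ N^{1/4}<|X|\le N^{1/2}\big].$$

**Theorem 5.** *(i) $D_{\mathsf{KL}}(\mathbb P_\lambda,\mathbb P_0)\to\mu$ if and only if $\Delta_N\to0$.*

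*(ii) If $\bar F(t)\sim c_*t^{-4}(\log t)^\beta$ with $c_*>0$ and $-1\le\beta<1$, then*
$$D_{\mathsf{KL}}(\mathbb P_\lambda,\mathbb P_0)=\mu+(c_\lambda+o(1))\Delta_N,\qquad \Delta_N\sim4c_*(\log N)^{1+\beta}\int_{1/4}^{1/2}y^\beta\,dy .$$

A finite fourth moment is thus sufficient for the usual formula, but not necessary. For $\beta=-1$ the divergence has the finite but non-universal limit $\mu+c_*\lambda^2\log2/(1-\lambda)$. For the standardized Student law with four degrees of freedom it is asymptotic to $\frac{3\lambda^2}{8(1-\lambda)}\log N$, although $\log L$ has its usual Gaussian limit.

We do not treat $\lambda=\lambda_c$, an atom of the limiting law of $V(x^*)$ at $1$, or the divergence when $\beta=1$.

## 3 The interpolation method

### 3.1 A fractional moment bound

As in [9], we decompose the likelihood ratio according to the overlap with the spike and apply Guerra's bound [11] to each piece. To handle large coordinates we interpolate a fractional moment, as in [18], with an exponent that depends on the overlap.

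The interpolation is contained in Kahane's inequality [14]. If $H,H'$ are continuous centered Gaussian fields on a compact set with $\operatorname{Cov}H\ge\operatorname{Cov}H'$ pointwise, then for every finite measure $\nu$ and $\theta\in(0,1)$,
$$\mathbb E\Big(\int e^{H-\frac12\operatorname{Var}H}d\nu\Big)^\theta\le\mathbb E\Big(\int e^{H'-\frac12\operatorname{Var}H'}d\nu\Big)^\theta.\tag{4}$$

A hat indicates that the diagonal is also observed, with $W_{ii}\sim\mathcal N(0,2)$.

**Proposition 6.** *Let $\eta\in(0,1)$ and $m=M^4/N\ge1$. Let the spike have law $\pi=\bigotimes_i\pi_i$, where each $\pi_i$ is either a point mass or supported in $[-M,M]$. Write $u(s)=Ns^2/(4\lambda)$, and suppose that $B\ge0$ satisfies*
$$\sum_i\psi_{\pi_i}(s)\le(1-\eta)u(s)+B\qquad\text{for all }s\ge0.$$
*Then the likelihood ratio $\hat L$ of this model satisfies, under its planted law,*
$$\Pr\big(\log\hat L>(1+\eta)B+v\big)\le Ce^{-c\sqrt{v/m}}\qquad(v\ge0),$$
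*with $C,c>0$ depending only on $\eta$.*

*Proof.* **One coordinate.** Fix $s>0$. Let $y=\sqrt s\,x_i^*+z$, and let $\ell_i$ be its density relative to $\mathcal N(0,1)$. Realize this channel as the observation of $tx_i^*$ plus a Brownian motion for $t\le s$, and let $\hat x_t$ be the posterior mean. The innovations formula [8] reads
$$\log\ell_i(y)=\mathcal M+\tfrac12q,\qquad q=\int_0^s\hat x_t^2\,dt,$$
where $\mathcal M$ is the terminal value of a continuous martingale with bracket $q$. Hence $\mathbb Eq=2\psi_{\pi_i}(s)$. Since $\mathbb Ee^{2\theta\mathcal M-2\theta^2q}=1$, Cauchy–Schwarz gives
$$\mathbb E\,\ell_i(y)^\theta\le\big(\mathbb Ee^{\theta(1+2\theta)q}\big)^{1/2}.$$
Either $q$ is deterministic or $q\le sM^2$. Take $\theta=\gamma/(1+sM^2)$, where $\gamma>0$ satisfies $(1+2\gamma)e^{3\gamma}=1+\eta$. Using $e^t\le1+te^t$ in the second case, we get
$$\log\mathbb E\,\ell_i(y)^\theta\le\theta(1+\eta)\psi_{\pi_i}(s).\tag{5}$$
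The same bound holds for $\ell_i(-y)$, because $\mathbb E[\ell_i(z)\ell_i(-z)^\theta]\le\mathbb E\,\ell_i(z)^{1+\theta}$ by Hölder's inequality.

**One overlap.** The field $H(x)=\frac12\sqrt{\lambda/N}\,x^\top Wx$ has covariance $\frac{\lambda}{2N}\langle x,x'\rangle^2$, and
$$\hat L=\int e^{H-\frac12\operatorname{Var}H+\frac{\lambda}{2N}\langle x,x^*\rangle^2}d\pi(x).$$
For $s\in\mathbb R$, let $\mathcal Z(s)$ be the same integral with the last term of the exponent replaced by $s\langle x,x^*\rangle$. We have
$$\frac{\lambda}{2N}\langle x,x'\rangle^2+2u(s)\ge|s|\langle x,x'\rangle .$$
Given $x^*$, apply (4) to the fields $H+\sqrt{2u(s)}\,g$ and $\sqrt{|s|}\langle z,x\rangle$, where $g\in\mathbb R$ and $z\in\mathbb R^N$ are independent standard Gaussians. The variable $g$ contributes a factor $e^{-\theta(1-\theta)u(s)}$, and the right side factorizes over coordinates. With $\theta=\gamma/(1+|s|M^2)$, (5) yields
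$$\mathbb E\,\mathcal Z(s)^\theta\le\exp\Big(\theta\big[(2-\eta^2)u(s)+(1+\eta)B\big]\Big).\tag{6}$$

**All overlaps.** Let $u(s_0)=1$, $s_j=(1+\eta/2)^js_0$ and $u_j=u(s_j)$. With $r=\lambda\langle x,x^*\rangle/N$,
$$\frac{\lambda}{2N}\langle x,x^*\rangle^2=s\langle x,x^*\rangle-2u(s)+2u(r-s).$$
Either $|r|\le s_0$, or $|r-s|\le\eta|s|/2$ for some $s=\pm s_j$. Therefore
$$\hat L\le e^2\mathcal Z(0)+\sum_{j\ge0,\,\pm}e^{-(2-\eta^2/2)u_j}\mathcal Z(\pm s_j).$$
The exponent at $s_j$ satisfies $\theta_j\ge\gamma/(3\sqrt{mu_j})$. By (6) and Markov's inequality, a term of index $j$ exceeds $e^{(1+\eta)B+v-\eta^2u_j/4}$ with probability at most
$$e^{-\theta_j(v+\eta^2u_j/4)}\le\exp\Big(-c\sqrt{v/m}\,\big(\sqrt{v/u_j}+\sqrt{u_j/v}\big)\Big).$$
We may assume $v\ge m$. Since $(u_j)$ is geometric, these probabilities sum to at most $Ce^{-c\sqrt{v/m}}$. We conclude using $\mathbb E\mathcal Z(0)=1$ and $\sum_je^{-\eta^2u_j/4}\le C$. ∎

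### 3.2 Pinning the large coordinates

Let $P_M$ be $P$ conditioned on $[-M,M]$, and write $\psi_M=\psi_{P_M}$. The following lemma is proved in the Appendix.

**Lemma 7.** *Suppose $\bar F(t)=O(t^{-4}\log t)$. For all large $M$,*
$$\psi_M(s)\le s^2/4+CsM^{-4}+Cs^3e^{sM^2}\qquad(0\le s\le1),\tag{7}$$
$$\psi_M(s)\le\frac{\psi(s)}{1-\bar F(M)}+(s^2+3)\bar F(M)\qquad(s\ge0).\tag{8}$$
*Under (T), $\psi(s)\le(1+o(1))s^2/4$ as $s\to0$.*

Let $\mathbb Q_{J,a}$ be the law of $Y$ when $x_J^*=a$ and the other coordinates are i.i.d. from $P_M$. Write $\Lambda=d\mathbb Q_{J,a}/d\mathbb P_0$ and $w=\|a\|_2^2$.

**Proposition 8.** *For each $\epsilon>0$ there are $C,c>0$ and $\delta_0\in(0,1)$, depending only on $P,\lambda,\epsilon$, such that the following holds for large $N$ and all $M\ge N^{1/4}$. Suppose that $wM^2\le\delta_0N\log N$, or that (T) holds and $w\le\delta_0N$. Then*
$$\mathbb Q_{J,a}\big(\log\Lambda>(1+\epsilon)I(a)+6N\bar F(M)+v\big)\le Ce^{-c\sqrt{vN/M^4}}\qquad(v\ge0).$$

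*Proof.* Take $\eta$ small, with $2\eta<1-\lambda/\lambda_c$, and put $B_0=3N\bar F(M)+C$. By (8), $N\psi_M(s)\le(1-2\eta)u(s)+B_0$ for all $s$. We also have
$$N\psi_M(s)\le(\lambda+\eta)u(s)+B_0\qquad(s\le\bar s).$$
Indeed, (7) gives this with $\bar s=\log N/(4M^2)$. Under (T), inequality (8) and the last claim of Lemma 7 give it with $\bar s$ a small constant.

In either case, a small $\delta_0$ ensures $w\le\eta N\bar s/2$. The pinned coordinates contribute $sw/2$ to $\sum_i\psi_{\pi_i}(s)$, and this is at most $\eta u(s)$ for $s\ge\bar s$. Maximizing a quadratic over $s\le\bar s$, we see that Proposition 6 applies with
$$B=\frac{\lambda w^2}{4N(1-\lambda-2\eta)}+B_0 .$$

It remains to remove the diagonal. Let $\Lambda'$ be the likelihood ratio of $(Y_{jj})_{j\in J}$. Under the planted law, $\log\Lambda'\sim\mathcal N(d,2d)$ with $d=\lambda\|a\|_4^4/(4N)$. Thus $\log\Lambda'\ge(1-\eta)d-v$ except with probability $e^{-\eta v}$. Also $\Lambda\Lambda'/\hat L$ has planted mean $\mathbb E_0[\Lambda\Lambda']=1$, so it exceeds $e^v$ with probability at most $e^{-v}$. Outside these events and that of Proposition 6,
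$$\log\Lambda\le(1+\eta)B-(1-\eta)d+3v .$$
Since $I(a)\ge c_\lambda w^2/N$, the right side is at most $(1+\epsilon)I(a)+2B_0+3v$ when $\eta$ is small. Adjusting $C$ and $c$ finishes the proof. ∎

We also need a crude bound on the overlap.

**Lemma 9.** *Fix $b>0$ and let $M=bM_0$. If $x^*\sim P_M^{\otimes N}$ and $x$ is drawn from the posterior given $Y$, then $\mathbb E\langle x,x^*\rangle^2\le CN\log N$.*

*Proof.* Let $\hat D(\lambda)$ be the KL divergence of this model with the diagonal observed, and fix $\lambda'\in(\lambda,\lambda_c)$. As $N\bar F(M)=O(1)$, Proposition 6 and (8) give $\hat D(\lambda')\le C\log N$. By the I-MMSE identity [12],
$$4N\hat D'(\lambda)=\mathbb E\big\|\mathbb E[x^*x^{*\top}\mid\hat Y]\big\|_F^2,$$
and this is nondecreasing in $\lambda$. Hence, by Jensen's inequality,
$$\mathbb E\langle x,x^*\rangle^2=\mathbb E\big\|\mathbb E[x^*x^{*\top}\mid Y]\big\|_F^2\le4N\hat D'(\lambda)\le\frac{4N\hat D(\lambda')}{\lambda'-\lambda}.\qquad∎$$

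## 4 A test for visible spikes

We now build a test that collects the evidence $I(a)$. It scans over small sets, as in submatrix detection [6]. The rows indexed by a set carry only part of the evidence. We extract the rest by tridiagonalizing the remaining matrix [19].

**Proposition 10.** *Fix $\epsilon\in(0,1)$ and $\gamma_N\to0$. For large $N$ there are events $\mathcal T_v$, $v\ge0$, determined by $Y$ and auxiliary randomness, with the following properties.*

*(a) $\mathbb P_0(\mathcal T_v)\le N^{-\epsilon/4}e^{-(1+\epsilon/2)v}$.*

*(b) Suppose $|\|x^*\|_2^2/N-1|\le\gamma_N$, and that for some $k\ge1$ the vector $a$ of the $k$ largest coordinates of $x^*$ in modulus satisfies*
$$\|a\|_2^2\le\gamma_NN,\qquad I(a)\ge(1+2\epsilon)(v+k\log N).$$
*Then $\Pr(\mathcal T_v\mid x^*)=1-o(1)$, uniformly in such $x^*$ and $v$.*

*Proof.* Fix a set $S$ of size $k$ and a unit vector $e\in\mathbb R^S$, and put $n=N-k$. Let $Y'$ be the symmetric submatrix indexed by $S^c$, with fresh $\mathcal N(0,2)$ variables on its diagonal. Define
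$$y_0=\sum_{i\in S}e_iY_{i,S^c},\qquad f_j=\frac{y_{j-1}}{\|y_{j-1}\|},\qquad y_j=\Pi_jY'f_j,$$
where $\Pi_j$ projects onto the orthogonal complement of $f_1,\dots,f_j$. The statistics are
$$\zeta_1=\sqrt2\sum_{i<j\in S}e_ie_jY_{ij},\qquad\zeta_{2j+2}=\frac{\|y_j\|^2-(n-j)}{\sqrt{2N}}\ \ (j\ge0),\qquad\zeta_{2j+1}=\frac{f_j^\top Y'f_j}{\sqrt2}\ \ (j\ge1).$$
For a fixed $r\ge2$, set
$$T_{S,e}=\frac1{\sigma(e)}\sum_{l=1}^r\lambda^{l/2}\zeta_l,\qquad\sigma(e)^2=\sum_{l=1}^r\lambda^l-\lambda\|e\|_4^4\ \ge\lambda^2 .$$
Let $e$ range over an $\epsilon'$-net of the unit sphere with at most $(3/\epsilon')^k$ points. Let $\mathcal T_v$ be the event that
$$T_{S,e}\ge\sqrt{2(1+\epsilon)(v+k\log N)}$$
for some $(S,e)$ with $v+k\log N\le\gamma_NN$.

Under either hypothesis, the noise $W'$ in $Y'$ is a GOE matrix. Condition on the spike and on $y_0,W'f_1,\dots,W'f_{j-1}$. These determine $f_1,\dots,f_j$. By orthogonal invariance, $f_j^\top W'f_j\sim\mathcal N(0,2)$ and $\Pi_jW'f_j\sim\mathcal N(0,\Pi_j)$ are then independent.

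**The null.** The $\zeta_l$ are therefore independent. They are Gaussians or centered and rescaled chi-squares, with $\operatorname{Var}\zeta_1=1-\|e\|_4^4$ and all other variances at most one. Chernoff's bound gives $\mathbb P_0(T_{S,e}\ge t)\le e^{-(1-o(1))t^2/2}$ for $0\le t=o(\sqrt N)$. Summing over at most $(3N/\epsilon')^k$ pairs for each $k\ge1$ proves (a).

**The alternative.** Let $S$ be the index set of $a$, let $w=\|a\|_2^2$ and $\hat a=a/\sqrt w$, and take $e$ within $\epsilon'$ of $\hat a$. Put $\omega=\langle e,a\rangle^2$, $x=x^*_{S^c}$ and $\Theta=\operatorname{diag}(x_i^2)$. The hypotheses give
$$\sqrt N\ll w\ll N,\qquad v+k\log N\le\gamma_NN,\qquad\|x\|^2\sim N,\qquad\|\Theta\|_{\rm op}\le w .$$
We have $Y'=\sqrt{\lambda/N}(xx^\top-\Theta)+W'$. Thus $y_j=h_j+\Pi_jg_j$, with $g_j$ a fresh standard Gaussian vector and
$$h_0=\sqrt{\lambda\omega/N}\,x,\qquad h_j=\sqrt{\lambda/N}\,\Pi_j\big(\langle x,f_j\rangle x-\Theta f_j\big).$$
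Suppose inductively that $\langle x,f_i\rangle=(1+o_P(1))\sqrt{\lambda^i\omega}$ for $1\le i\le j$. Then $\|\Pi_jx-x\|=o_P(\sqrt N)$, so $h_j$ is within $o_P(\sqrt w)$ of $\sqrt{\lambda^{j+1}\omega/N}\,x$. Consequently
$$\|y_j\|^2=n-j+\lambda^{j+1}\omega+o_P(w),\qquad\langle x,y_j\rangle=(1+o_P(1))\sqrt{\lambda^{j+1}\omega N},$$
which continues the induction.

Moreover $\|f_{j+1}-g_j/\sqrt N\|=o_P(1)$, so
$$f_{j+1}^\top\Theta f_{j+1}\le2g_j^\top\Theta g_j/N+o_P(w)=o_P(w).$$
It follows that $\sqrt{2N}\zeta_l=\lambda^{l/2}\omega+o_P(w)$ for $2\le l\le r$. Directly, $\sqrt{2N}\zeta_1=\sqrt\lambda(\omega-\sum_ie_i^2a_i^2)+o_P(w)$. Hence
$$T_{S,e}=\frac{w}{\sqrt{2N}}\big(\sigma(\hat a)+O(\epsilon')+o_P(1)\big),$$
with all errors uniform. Finally $w^2\sigma(\hat a)^2/(4N)\ge(1-\lambda^{r-1})I(a)$. Taking $r$ large and $\epsilon'$ small proves (b). ∎

The two conditions involving $\gamma_N$ hold with high probability if $\gamma_N\to0$ slowly enough. The first is the law of large numbers. For the second, $I(a)\ge k\log N$ and $\|x^*\|^2\le2N$ force $k\le CN/\log N$. Then
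$$\|a\|_2^2\le k\sqrt{\log N}+\sum_ix_i^{*2}\,\mathbb 1\{x_i^{*2}>\sqrt{\log N}\}=o_P(N).$$
By a change of measure, (a) also gives
$$\mathbb P_\lambda(\log L>v)\ge\mathbb P_\lambda(\mathcal T_v)-N^{-\epsilon/4}e^{-\epsilon v/2}.\tag{9}$$

## 5 Overlap convergence for invisible spikes

Fix $\eta\in(0,1)$, and let $\mathcal I=\{x:V(x)\le1-\eta\}$ and $b=c_\lambda^{-1/4}$. Every $x\in\mathcal I$ satisfies
$$\|x_S\|_2^2\le b^2\sqrt{|S|}\,M_0^2\qquad\text{for all }S.\tag{10}$$
In particular $\mathcal I\subset\mathcal B:=[-bM_0,bM_0]^N$. Write $\rho=\langle x,x^*\rangle/\sqrt N$ and
$$U_A(x^*,Y)=\int_{\mathcal B}\mathbb 1\{|\rho|>A\}\,L_x\,dP^{\otimes N}(x).$$

### 5.1 The main estimate

**Proposition 11.** *For every $\epsilon>0$, $\ \lim_{A\to\infty}\limsup_N\Pr(x^*\in\mathcal I,\ U_A>\epsilon)=0$.*

*Proof.* Take $K$ large, and then $\delta$ small in terms of $K$. The constants $C,c$ below do not depend on $A,K,\delta$. Let
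$$J=\{i:|x_i^*|>\delta M_0\},\qquad S(x)=\{i\in J:|x_i|>N^{1/4}\}.$$
Split $U_A=U^{(1)}+U^{(2)}+U^{(3)}$. The first two terms integrate over $A<|\rho|\le K\sqrt{\log N}$, with $S(x)=\emptyset$ and $S(x)\neq\emptyset$ respectively. The third integrates over $|\rho|>K\sqrt{\log N}$.

**No shared large coordinate.** If $x,x^*\in\mathcal B$ and $S(x)=\emptyset$, then for large $N$ we have $|x_ix_i^*|\le b\delta M_0^2$ for all $i$. Let $\xi=XX'\mathbb 1\{|XX'|\le b\delta M_0^2\}$, with $X'$ an independent copy of $X$. Since third moments are finite, $\mathbb E\xi=o(1/N)$. If $Kb\delta\le1/4$ and $|t|\le K\sqrt{\log N}$, Taylor's formula gives
$$N\log\mathbb Ee^{t\xi/\sqrt N}\le|t|\sqrt N|\mathbb E\xi|+t^2/2+C|t|^3N^{-1/4}=t^2/2+o(1).$$
So a sum of $N$ copies of $\xi/\sqrt N$ exceeds $t$ in modulus with probability at most $3e^{-t^2/2}$, for $0\le t\le K\sqrt{\log N}$. By (1), $\mathbb E[L_x\mid x^*]\le e^{\lambda\rho^2/2}$. Integration by parts gives
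$$\mathbb E[U^{(1)};\,x^*\in\mathcal I]\le Ce^{-(1-\lambda)A^2/2}.\tag{11}$$

**Shared large coordinates.** Condition on $J$ and $x_J^*$. The other coordinates are then i.i.d. from $P_M$ with $M=\delta M_0$. We need only consider values satisfying $I(x_S^*)\le(1-\eta)|S|\log N$ for all $S\subset J$. As in (10), this gives $|J|\le b^4/\delta^4$.

Let $U_S$ be the contribution of $\{S(x)=S\}$ to $U^{(2)}$. Recall that $\bar F(N^{1/4})\le N^{-1+o(1)}$. If $|S|>K^2$, then
$$\mathbb E[U_S\mid x^*]\le N^{\lambda K^2/2}\,\bar F(N^{1/4})^{|S|}\to0 .$$

Now let $1\le|S|\le K^2$. Obtain $\tilde x$ from $x^*$ by setting the coordinates in $J\setminus S$ to zero. Let $\tilde Y$ be the data with spike $\tilde x$ and the same noise. Then $\tilde Y\sim\mathbb Q_{J,a}$ with $a=(x_S^*,0)$. For every $x$ contributing to $U_S$,
$$\log\frac{L_x(Y)}{L_x(\tilde Y)}=\log\frac{k(x,x^*)}{k(x,\tilde x)}\le\frac\lambda N|\langle x,x^*\rangle|\,|\langle x,x^*-\tilde x\rangle|\le\frac{KM_0^2\cdot|J|bM_0N^{1/4}}N=o(\log N).$$
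Therefore $U_S\le N^{o(1)}G_S(\tilde Y)$, where
$$G_S=\int\mathbb 1\{|x_i|>N^{1/4}\text{ for all }i\in S\}\,L_x\,dP^{\otimes N}(x).$$
Under $\mathbb Q_{J,a}$, the ratio $G_S/\Lambda$ has mean $\mathbb E_0G_S\le N^{-|S|+o(1)}$. Hence $U_S\le N^{-|S|+o(1)}\Lambda(\tilde Y)$ with probability tending to one.

Apply Proposition 8 with accuracy $\eta/2$ and $v=\frac\eta4\log N$. This is allowed for small $\delta$, because $wM^2\le b^2K\delta^2N\log N$. Since $N\bar F(M)$ is bounded in $N$, we get $\Lambda\le N^{|S|-\eta/4+o(1)}$ except with probability $Ce^{-c/\delta^2}$. Summing over $S$, for every $\epsilon'>0$,
$$\limsup_N\Pr(x^*\in\mathcal I,\ U^{(2)}>\epsilon')\le C(1+b^4\delta^{-4})^{K^2}e^{-c/\delta^2}.\tag{12}$$
The right side vanishes as $\delta\to0$.

**Large overlaps.** Given $x^*\in\mathcal B$, the ratio $U^{(3)}/L_{\mathcal B}$ is the posterior probability that $|\rho|>K\sqrt{\log N}$. By Lemma 9 its mean is at most $C/K^2$. So on $\{x^*\in\mathcal B\}$, outside an event of probability $C/K$,
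$$U^{(3)}\le\frac{(L_{\mathcal B}-U_A)+U^{(1)}+U^{(2)}}{K-1}.$$
By (1) and the central limit theorem, $\limsup_N\mathbb E[L_{\mathcal B}-U_A]\le(1-\lambda)^{-1/2}$ for every $A$. Combine this with (11) and (12). Then let $A\to\infty$, $\delta\to0$ and $K\to\infty$, in that order. ∎

### 5.2 Comparison with the Rademacher model

We use Proposition 11 to truncate a second moment. Truncation by a bound that is typical under the planted law is a device from random constraint satisfaction [5]. An $L^2$ comparison with the Rademacher prior is carried out by other means in [7].

**Proposition 12.** *Uniformly over Borel sets $E\subset\mathcal I$, $\ \mathbb E_0|L_E-P^{\otimes N}(E)Z|\to0$.*

*Proof.* Let $x\sim P^{\otimes N}$, and let $x'$ be independent with i.i.d. entries that are either $P$-distributed or Rademacher. Put $c_A=\mathbb E[e^{\lambda(g^2-1)/2};|g|\le A]$ for $g\sim\mathcal N(0,1)$, so that $c_A\uparrow e^{2\mu}$. Consider the bounded function
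$$f(x,x')=k(x,x')\,\mathbb 1\{|\langle x,x'\rangle|\le A\sqrt N\}-c_A .$$
For any sets $E,E'$, two applications of Cauchy–Schwarz give, with independent copies,
$$\big|\mathbb E[\mathbb 1_E(x)\mathbb 1_{E'}(x')f(x,x')]\big|^4\le\mathbb E\prod_{i,j\in\{1,2\}}f(x^{(i)},x'^{(j)})\longrightarrow0.\tag{13}$$
The limit holds because the four normalized inner products converge to independent standard Gaussians, while $N^{-1}\sum_ix_i^2x_i'^2\to1$ in probability.

Write $q=P^{\otimes N}(E)$ and
$$\tilde L=\int_E\mathbb 1\{U_A(x,Y)\le\epsilon\}\,L_x\,dP^{\otimes N}(x).$$
Then $\mathbb E_0|L_E-\tilde L|\le\alpha:=\Pr(x^*\in\mathcal I,\,U_A>\epsilon)$. By (13),
$$\mathbb E_0\tilde L^2\le\mathbb E[L_E;\ x^*\in E,\ U_A\le\epsilon]\le\epsilon+q^2c_A+o(1).$$

For the cross term, let $Z'$ be the part of $Z$ with $|\langle\sigma,x^*\rangle|\le A'\sqrt N$. Since $\mathbb E[L_\sigma L_{\sigma'}\mid x^*]=k(\sigma,x^*)k(\sigma',x^*)k(\sigma,\sigma')$, we have $\mathbb EZ'^2\le e^{\lambda A'^2}\mathbb E_0Z^2$. So (13) and Cauchy–Schwarz give
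$$\mathbb E_0[\tilde LZ]\ge\mathbb E[Z';\ x^*\in E,\ U_A\le\epsilon]\ge qc_{A'}-C_{A'}\sqrt\alpha-o(1).$$
Expanding the square,
$$\mathbb E_0(\tilde L-qZ)^2\le\epsilon+2(e^{2\mu}-c_{A'})+2C_{A'}\sqrt\alpha+o(1).$$
Let $N\to\infty$ and then $A\to\infty$, which sends $\alpha$ to zero by Proposition 11. Finally let $\epsilon\to0$ and $A'\to\infty$. ∎

## 6 Proofs of the main theorems

### 6.1 Proof of Theorem 2

Let $E_1=\{V<1-\eta\}$, $E_2=\{|V-1|\le\eta\}$ and $E_3=\{V>1+\eta\}$, with prior probabilities $q_1,q_2,q_3$. Then
$$L-p_NZ=(L_{E_1}-q_1Z)+\big(L_{E_2}-(p_N-q_1)Z\big)+L_{E_3}.$$
The first term vanishes in $L^1(\mathbb P_0)$ by Proposition 12. The second has $L^1$ norm at most $2q_2$. For the third, Proposition 10 with $\epsilon=\eta/2$ gives $\mathbb P_0(\mathcal T_0)\to0$ and
$$\mathbb E_0[L_{E_3};\mathcal T_0^c]=\Pr(x^*\in E_3,\ \mathcal T_0^c)\to0 .$$
This proves (2), and the null limit in (3) follows from that of $Z$.

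For continuous $f$ with compact support in $[0,\infty)$,
$$\mathbb Ef(L)=\mathbb E_0[Lf(L)]\to p\,\mathbb Ef\big(p\,e^{\mathcal N(\mu,2\mu)}\big).$$
The remaining mass $1-p$ escapes to infinity, which is the second limit in (3). ∎

### 6.2 Proof of Theorem 3

**The limit of $V$.** Suppose $t^4\bar F(t)/\log t\to4\kappa\ge0$. The upper quantile function of $X^2$ then satisfies $Q(y)=(\sqrt\kappa+o(1))\sqrt{\log(1/y)/y}$ as $y\to0$. Realize the decreasing order statistics of the $x_i^{*2}$ as $x_{(i)}^2=Q(\Gamma_i/\Gamma_{N+1})$. Almost surely, $x_{(i)}^2/M_0^2\to\sqrt{\kappa/\Gamma_i}$ for each $i$. So the maximum over $|S|=k$ in the definition of $V$ converges to
$$V_k=\frac{\kappa\lambda}{4k}\Big(\frac1{1-\lambda}\Big(\sum_{i\le k}\Gamma_i^{-1/2}\Big)^2-\sum_{i\le k}\Gamma_i^{-1}\Big).$$
Since $\Gamma_i\sim i$, we have $V_k\to\vartheta:=\kappa\lambda/(1-\lambda)$.

For any $\kappa'>\kappa$ we have $Q(y)\le\sqrt{\kappa'\log(1/y)/y}+C$ on $(0,1)$. Hence, uniformly in $k\le N$,
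$$\frac{\sum_{i\le k}x_{(i)}^2}{\sqrt k\,M_0^2}\le\frac{\sqrt{\kappa'}+o(1)}{\sqrt k}\sum_{i\le k}\Gamma_i^{-1/2}+\frac{C}{\sqrt{\log N}} .$$
So sets of size larger than $k_0$ contribute at most $\vartheta$ in the limit $N\to\infty$, $k_0\to\infty$. It follows that $V(x^*)\rightsquigarrow\sup_kV_k$.

**Part (i).** Under (T) we have $\kappa=0$, so Theorem 2 applies with $p=1$. The null limit implies the planted limit by the change of measure above, and the planted limit implies tightness.

Suppose (T) fails, so that $\bar F(t_j)\ge c\,t_j^{-4}\log t_j$ along some $t_j\to\infty$. Let $N_j$ be the largest $N$ with $2N\log N\le c_\lambda t_j^4$. Then $N_j\bar F(t_j)$ is bounded below. With probability bounded below, the largest coordinate therefore has $I\ge2\log N_j$. By Proposition 10 and (9), with $\epsilon=1/6$ and $v=\frac12\log N_j$, the variable $\log L$ is not tight.

**Part (ii).** We first show that $\vartheta\le1$. Otherwise choose $\epsilon$ with $1+2\epsilon<\vartheta$. For any fixed $K$, the event $kV_k>(1+2\epsilon)(K+k)$ has probability tending to one as $k\to\infty$. By Proposition 10 and (9), $\log L/\log N\to\infty$ in $\mathbb P_\lambda$-probability.

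However, the event $\|x^*\|_\infty\le M_0$ has probability bounded below. Given this event, $Y\sim\mathbb Q_\emptyset$ with $M=M_0$. Under that law $L/\Lambda$ has mean one, and $\log\Lambda=O_P(\log N)$ by Proposition 8. This is a contradiction. Since $\lambda<\lambda_c$ was arbitrary, $\lambda_c\le1/(1+\kappa)$ and $\vartheta<1$.

Each $V_k$ is positive and homogeneous of degree $-1$ in $(\Gamma_1,\dots,\Gamma_k)$, so its law has no atoms. As $V_k\to\vartheta<1$, the supremum has no atom at $1$. Theorem 2 now gives (3) with the stated $p$.

We have $p<1$ because $\Gamma_1$ can be arbitrarily small. For $c\in(\vartheta,1)$, the event that $\Gamma_i\ge ci$ for all $i$ has positive probability, and on it every $V_k\le\vartheta/c<1$. Hence $p>0$. ∎

### 6.3 Proof of Theorem 5

Write $D=D_{\mathsf{KL}}(\mathbb P_\lambda,\mathbb P_0)$. We first prove two bounds under (T).

**Lower bound.** Fix $\frac14<\alpha<\alpha'<\frac12$. Let $G$ be the event that one coordinate of $x^*$ has modulus in $(N^\alpha,N^{\alpha'}]$, all the others have modulus at most $N^\alpha$, and $|\|x^*\|^2/N-1|\le\gamma_N$. Given a coordinate in that range, the other conditions hold with probability $1-o(1)$, uniformly in its value.

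On $G$, put $I^*=c_\lambda\|x^*\|_\infty^4/N$, and note that $I^*\gg\log N$. Apply Proposition 10 with $k=1$, and integrate (9) over $v\ge v_0$ for a fixed $v_0\ge0$:
$$\mathbb E(\log L-v_0)_+\ge(1-o(1))\,\mathbb E\Big[\frac{I^*}{1+2\epsilon}-\log N-v_0;\ G\Big]-o(1).$$
Theorem 3 and the bound $\mathbb P_\lambda(\log L<-v)\le e^{-v}$ show that $\mathbb E\min(\log L,v_0)$ converges to its Gaussian value. Letting $v_0\to\infty$ and $\epsilon\to0$,
$$D\ge\mu+(c_\lambda-o(1))\,\mathbb E[X^4;N^\alpha<|X|\le N^{\alpha'}]-o(1).\tag{14}$$

**Upper bound.** Let $M\ge N^{1/4}$ satisfy $N\bar F(M)=O(1)$. Put $J=\{i:|x_i^*|>M\}$, $a=x_J^*$, $w=\|a\|_2^2$ and $w_2=w^2-\|a\|_4^4$. By convexity, $D\le\mathbb E\,D_{\mathsf{KL}}(\mathbb Q_{J,a},\mathbb P_0)$.

If $0<w\le\delta_0N$, then every $a_i^2\le N$, and Proposition 8 gives
$$D_{\mathsf{KL}}(\mathbb Q_{J,a},\mathbb P_0)\le(1+\epsilon)c_\lambda\|a\|_4^4/N+C(w_2+M^4)/N .$$
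If $w>\delta_0N$, convexity bounds this divergence by $w_2/N+w+N\le w_2/N+Cw$. In that case either some $a_i^2\ge w/2>\delta_0N/2$, or $w_2\ge w^2/2\ge\delta_0Nw/2$.

Since $\mathbb Ew_2\le N^2\,\mathbb E[X^2;|X|>M]^2$, we obtain
$$D\le D_{\mathsf{KL}}(\mathbb Q_\emptyset,\mathbb P_0)+(1+\epsilon)c_\lambda\Delta_N+C\mathcal E_N,\tag{15}$$
where
$$\mathcal E_N=M^4\bar F(M)+N\,\mathbb E[X^2;|X|>M]^2+N\,\mathbb E[X^2;X^2>\delta_0N/2].$$

Suppose $t^4\bar F(t)\to0$, and take $M=N^{1/4}$. Then $\mathcal E_N\to0$ and $D_{\mathsf{TV}}(\mathbb Q_\emptyset,\mathbb P_\lambda)\to0$. So $\log\Lambda\rightsquigarrow\mathcal N(\mu,2\mu)$ under $\mathbb Q_\emptyset$. Its upper tail is controlled by Proposition 8 and its lower tail is at most $e^{-v}$, so its mean tends to $\mu$. Thus
$$D\le\mu+(1+\epsilon)c_\lambda\Delta_N+o(1).\tag{16}$$

**Part (i).** We have $N\Pr(N^{1/4}<|X|\le N^{1/2})\le\Delta_N$. If $\Delta_N\to0$, summing these probabilities along $N,N^2,N^4,\dots$ gives $t^4\bar F(t)\to0$. Then (14) and (16) give $D\to\mu$.

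Conversely, suppose $D\to\mu$. Then $\log L$ is tight under $\mathbb P_\lambda$, so (T) holds. By (14), $\mathbb E[X^4;n^{0.3}<|X|\le n^{0.4}]\to0$. The three intervals with $n=\lfloor N^{0.8}\rfloor$, $N$ and $\lfloor N^{1.3}\rfloor$ cover $(N^{1/4},N^{1/2}]$, so $\Delta_N\to0$.

**Part (ii).** Integration by parts gives the stated asymptotics of $\Delta_N$, and the same formula with limits $\alpha,\alpha'$ for the expectation in (14). Letting $\alpha\downarrow\frac14$ and $\alpha'\uparrow\frac12$ gives the lower bound.

For $\beta<0$, the upper bound is (16). For $0\le\beta<1$, take $M^4=N(\log N)^\beta$ in (15). Then $\mathcal E_N=O((\log N)^\beta)$, and Proposition 8 gives the same bound for $D_{\mathsf{KL}}(\mathbb Q_\emptyset,\mathbb P_0)$. Both are $o(\Delta_N)$. ∎

## Appendix

**Proof of Lemma 7.** Let $X_1,X_2$ be independent with law $P_M$. Their mean $m_1$ is $O(M^{-2})$, their second moment is at most one, and their third absolute moment is bounded. Let $\ell_M$ be the density of $\sqrt sX_1+z$ relative to $\mathcal N(0,1)$. Then
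$$\mathbb E(\ell_M(z)-1)^2=\mathbb Ee^{sX_1X_2}-1\le sm_1^2+s^2/2+Cs^3e^{sM^2}.$$
By Jensen's inequality, $(1-\ell_M(z))_+\le\sqrt s|m_1z|+s/2$. Now (7) follows from
$$y\log y\le(y-1)+\tfrac12(y-1)^2+\tfrac12(1-y)_+^3\qquad(y\ge0).$$

The density $\ell$ for the prior $P$ satisfies both $\ell\ge(1-\bar F(M))\ell_M$ and $\log\ell\ge-s/2$. Use the first bound when $|X|\le M$ and the second otherwise:
$$\psi(s)\ge(1-\bar F(M))\big(\psi_M(s)+\log(1-\bar F(M))\big)-\bar F(M)\,s/2 .$$
This implies (8) once $\bar F(M)\le1/2$.

Finally, convexity of the divergence gives $\psi(s)\le\psi_M(s)+\frac s2\mathbb E[X^2;|X|>M]$. Take $M^2=\log(1/s)/(2s)$. By (7),
$$\psi(s)\le s^2/4+O(s^{5/2})+\tfrac s2\,\mathbb E[X^2;|X|>M].\tag{17}$$
The last expectation is $O(M^{-2}\log M)=O(s)$, and it is $o(s)$ under (T). ∎

**Proof of Lemma 1.** The capacity bound for the Gaussian channel gives $\psi(s)\ge\frac12(s-\log(1+s))$, so $\lambda_c\le1$. If $\bar F(t)=O(t^{-4}\log t)$, then (17) for small $s$ and $\psi(s)\le s/2$ for the remaining $s$ give $\lambda_c>0$.

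Conversely, let $\lambda_c>0$ and $\bar F(t)>0$. Put $l=\log(2e/\bar F(t))$ and $s=4l/t^2$. The event $\{|y|\ge\sqrt s\,t\}$ has probability $a_1\ge\bar F(t)/2$ when $y=\sqrt sX+z$, and probability $a_0\le e^{-2l}$ when $y=z$. By data processing,
$$\frac{4l^2}{\lambda_ct^4}\ge\psi(s)\ge a_1\log\frac{a_1}{e\,a_0}\ge\frac{\bar F(t)\,l}2 .$$
Thus $t^4\bar F(t)\le8l/\lambda_c$. Either $\bar F(t)\le t^{-4}$ or $l=O(\log t)$, and the claim follows. ∎

## References

1. M. Aizenman, J. Lebowitz, D. Ruelle. Some rigorous results on the Sherrington–Kirkpatrick spin glass model. *Comm. Math. Phys.*, 1987.
2. A. Auffinger, G. Ben Arous, S. Péché. Poisson convergence for the largest eigenvalues of heavy tailed random matrices. *Ann. Inst. H. Poincaré Probab. Statist.*, 2009.
3. D. Banerjee, Z. Ma. Asymptotic normality and analysis of variance of log-likelihood ratios in spiked random matrix models. Preprint, 2018.
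4. J. Banks, C. Moore, R. Vershynin, N. Verzelen, J. Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inform. Theory*, 2018.
5. V. Bapst, A. Coja-Oghlan, S. Hetterich, F. Raßmann, D. Vilenchik. The condensation phase transition in random graph coloring. *Comm. Math. Phys.*, 2016.
6. C. Butucea, Yu. Ingster. Detection of a sparse submatrix of a high-dimensional noisy matrix. *Bernoulli*, 2013.
7. H. Choo, Y. Han, J. O. Lee. Universality of the fluctuations of the free energy in generalized Sherrington–Kirkpatrick models and the log likelihood ratio in spiked Wigner models. arXiv:2605.07050, 2026.
8. T. Duncan. On the calculation of mutual information. *SIAM J. Appl. Math.*, 1970.
9. A. El Alaoui, F. Krzakala, M. I. Jordan. Finite size corrections and likelihood ratio fluctuations in the spiked Wigner model. arXiv:1710.02903, 2017.
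10. A. El Alaoui, F. Krzakala, M. I. Jordan. Fundamental limits of detection in the spiked Wigner model. *Ann. Statist.*, 2020.
11. F. Guerra. Sum rules for the free energy in the mean field spin glass model. *Fields Inst. Commun.*, 2001.
12. D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory*, 2005.
13. Yu. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.*, 1997.
14. J.-P. Kahane. Sur le chaos multiplicatif. *Ann. Sci. Math. Québec*, 1985.
15. J. O. Lee, J. Yin. A necessary and sufficient condition for edge universality of Wigner matrices. *Duke Math. J.*, 2014.
16. M. Lelarge, L. Miolane. Fundamental limits of symmetric low-rank matrix estimation. *Probab. Theory Related Fields*, 2019.
17. A. Perry, A. Wein, A. Bandeira, A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.*, 2018.
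18. M. Talagrand. Large deviations, Guerra's and A.S.S. schemes, and the Parisi hypothesis. *J. Stat. Phys.*, 2007.
19. H. Trotter. Eigenvalue distributions of large Hermitian matrices; Wigner's semi-circle law and a theorem of Kac, Murdock, and Szegő. *Adv. Math.*, 1984.
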